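# A sharp sparsity threshold for symmetric Gauss–Seidel multisplitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be symmetric positive definite (s.p.d.), and let $\widehat A$ be a Stieltjes diagonally compensated reduction of $A$ with at most $\Delta$ off-diagonal nonzeros per row. We study the parallel symmetric multisplitting method built from $K$ point Gauss–Seidel type splittings of $\widehat A$, with arbitrary orderings, overlaps and weighting matrices. For $\Delta\le3$ the method always converges. For $\Delta=4$ it converges exactly when its preconditioner is positive definite, and this can fail for a five-point matrix with variable coefficients. For $\Delta=5$ it can diverge even with a positive definite preconditioner. The worst-case spectral radius is $\sqrt{\min\{\Delta,\log K/\log\log K\}}$ up to absolute constant factors.

*Keywords:* Multisplitting; Diagonally compensated reduction; Stieltjes matrix; Non-backtracking walk

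## 1. Introduction

Suppose that the s.p.d. system

$$Ax=b \tag{1.1}$$

of order $n$ is to be solved with a multisplitting $(M_k,N_k,E_k)$, $k=1,\dots,K$, in the sense of O'Leary and White [1]. The parallel symmetric multisplitting method (cf. [2–4]) is

$$x^{m+1}=x^m+G(b-Ax^m),\qquad G=\frac12\sum_{k=1}^K\left(E_kM_k^{-1}+M_k^{-T}E_k\right), \tag{1.2}$$

with iteration matrix $H=I-GA$.

White [3] treated s.p.d. matrices in dissection form. Cao and Liu [4] reached all s.p.d. matrices by taking the $M_k$ from the diagonally compensated reduction $\widehat A$ of Axelsson and Kolotilina [5]. Their splittings are special: outside its diagonal blocks, $M_k$ occupies only one block column. For weights that are constant on the blocks and two-side weak regular splittings of the diagonal blocks, they proved convergence provided that $G$ is s.p.d. [4, Theorem 2]. They removed this proviso for Jacobi and band splittings of the diagonal blocks [4, Theorem 3].

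We ask when the restriction to one block column can be dropped, so that each processor may run a point Gauss–Seidel sweep over any set of unknowns in any order. The answer depends on the largest number $\Delta$ of off-diagonal nonzeros in a row of $\widehat A$.

- Unconditional convergence holds for all such methods if and only if $\Delta\le3$.
- The implication "$G$ is s.p.d., hence (1.2) converges" holds for all such methods if and only if $\Delta\le4$.
- The supremum of $\rho(H)$ has order $\sqrt{\min\{\Delta,\log K/\log\log K\}}$.

These results complement those of [4], which allow any $\Delta$ and also cover block solvers.

In all our counterexamples $A$ is itself a Stieltjes matrix and the splittings are regular. The iteration with $\sum E_kM_k^{-1}$ in place of $G$ then converges by [1]. So does the iteration with the transpose of this matrix, which has the same spectrum. The divergence is caused solely by averaging the two.

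Gauss–Seidel multisplittings with different weighting schemes are compared in [6]. Holst and Vandewalle [7] explain why symmetrizing a Schwarz method may slow it down. Krzysik, Southworth and Al Daas [8] give a Stieltjes matrix for which restricted additive Schwarz is not an energy contraction. We know of no earlier sparsity threshold or growth law for (1.2).

## 2. Preliminaries

Inequalities between vectors or matrices are entrywise. We write $y^+=\max(y,0)$ and $y^-=(-y)^+$. The Euclidean norm is $\|\cdot\|$ and the spectral radius is $\rho(\cdot)$. Weighting matrices $E_k$ are nonnegative and diagonal, with $\sum E_k=I$.

A Stieltjes matrix is an s.p.d. matrix with nonpositive off-diagonal entries. We call a Stieltjes matrix $\widehat A$ a *majorant* of $A$ if $\widehat A-A$ is positive semidefinite. Its *degree* is the maximum degree of its graph.

Diagonal compensation [5] always gives a majorant. Let $R$ consist of the positive off-diagonal entries of $A$, choose $v>0$, and let $D$ be the diagonal matrix with $Dv=Rv$. Then

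$$\widehat A=A-R+D \tag{2.1}$$

is a majorant. Its degree is the largest number of negative entries in a row of $A$.

Write a majorant as $\widehat A=\widehat D-C$, with $\widehat D=\operatorname{diag}(\widehat A)$. A *Gauss–Seidel multisplitting based on $\widehat A$* has arbitrary weighting matrices and

$$M_k=\widehat D-L_k,\qquad N_k=M_k-A,\qquad 0\le L_k\le C,$$

where $L_k$ is strictly lower triangular in some ordering of the unknowns. The ordering may depend on $k$. The Jacobi case of [4, Theorem 3] is of this kind, with $L_k^2=0$. From now on $G$ comes from such a multisplitting, and $F(f)=f^T\widehat A^{-1}f$.

**Lemma 1** (cf. [4,5]).

(i) *If $G$ is not s.p.d., then $\rho(H)\ge1$. If $G$ is indefinite, then $\rho(I-\omega GA)>1$ for every real $\omega\ne0$.*

(ii) *If $0<f^TGf<2F(f)$ for all $f\neq0$, then $\rho(H)<1$.*

(iii) *If $|f^TGf|\le cF(f)$ for all $f$, then $\rho(GA)\le c$.*

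**Proof.** The matrix $GA$ is similar to $A^{1/2}GA^{1/2}$. The latter has the inertia of $G$, and its Rayleigh quotients are $f^TGf/f^TA^{-1}f$. It remains to note that $F(f)\le f^TA^{-1}f$. □

Scaling $A$, $\widehat A$ and the $M_k$ on both sides by $\widehat D^{-1/2}$ replaces $G$ by $\widehat D^{1/2}G\widehat D^{1/2}$. Except in the examples, we therefore assume that

$$\widehat A=I-J,\qquad J=(w_{ij})=J^T\ge0,\qquad w_{ii}=0 .$$

The Perron–Frobenius theorem gives $\|J\|<1$, so that $w_{ij}<1$. Moreover,

$$\|f\|^2\le2F(f),\qquad 2f^Ty-y^T\widehat Ay\le F(f)\quad\text{for all }y, \tag{2.2}$$

with equality in the second relation only for $y=\widehat A^{-1}f$.

The next lemma bounds all sweeps at once. It uses only the fact that a sweep never passes information along an edge in both directions. Recursions on directed edges are familiar from belief propagation [9], and their reduction to one $2\times2$ system per edge underlies the weighted Ihara–Bass formula [10]. We truncate such a recursion at zero, as in optimal stopping.

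**Lemma 2.** *For each $f\in\mathbb R^n$ there are a vector $t$ and numbers $u_{ij}$, indexed by ordered pairs of adjacent vertices, such that*

$$t_i=f_i+\sum_jw_{ij}u_{ji},\qquad u_{ij}=(t_i-w_{ij}u_{ji})^+, \tag{2.3}$$

*$f_i^+\le u_{ij}\le t_i^+$, and $M_k^{-1}f\le t$ for every $k$.*

**Proof.** Start from zero and iterate

$$u_{ij}\leftarrow\Big(f_i+\sum_{l\ne j}w_{il}u_{li}\Big)^+ .$$

The iterates are nondecreasing, and $u_{ij}$ never exceeds the $i$th entry of $(I-J)^{-1}|f|$. Their limit satisfies (2.3) and the bounds on $u_{ij}$.

Let $L_k=(\ell_{ij})$ and $y=M_k^{-1}f$. We show by induction on $i$, in the ordering belonging to $L_k$, that $y_i\le t_i$ and that $y_i\le u_{ij}$ whenever $\ell_{ji}>0$. The induction hypothesis gives

$$y_i=f_i+\sum_l\ell_{il}y_l\le f_i+\sum_{l:\,\ell_{il}>0}w_{il}u_{li}\le t_i .$$

If $\ell_{ji}>0$, then $\ell_{ij}=0$. The index $j$ is then absent from the last sum, and $y_i\le u_{ij}$. □

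Let $t'$ and $u'_{ij}$ be the corresponding quantities for $-f$. Each entry of $z=\sum E_kM_k^{-1}f$ is a convex combination of the corresponding entries of the vectors $M_k^{-1}f$. Hence

$$f^TGf=f^Tz,\qquad -t'\le z\le t. \tag{2.4}$$

## 3. Main results

We first prove conditional convergence. Sums over $\{i,j\}$ run over the undirected edges of the graph of $\widehat A$.

**Theorem 1.** *Let $A$ be s.p.d., and take any Gauss–Seidel multisplitting based on a majorant of degree at most $4$. Then (1.2) converges if and only if $G$ is s.p.d.*

**Proof.** By Lemma 1 it suffices to prove $f^TGf<2F(f)$ for $f\ne0$. Put $\tau=t^+$ and $d=\tau-f^+\ge0$. Checking the cases $f_i\ge0$ and $f_i<0$ gives

$$2f_i\tau_i-\tau_i^2-f_i^+t_i=d_i^2-(\tau_i+d_i)(t_i-f_i).$$

We sum over $i$ and use (2.3):

$$2f^T\tau-\tau^T\widehat A\tau-t^Tf^+=\|d\|^2-\sum_{\{i,j\}}w_{ij}\big[(\tau_i+d_i)u_{ji}+(\tau_j+d_j)u_{ij}-2\tau_i\tau_j\big]. \tag{3.1}$$

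With $e_{ij}=u_{ij}-f_i^+\ge0$, the bracket equals

$$e_{ij}u_{ji}+e_{ji}u_{ij}-2(\tau_i-u_{ij})(\tau_j-u_{ji}),$$

which is at most $e_{ij}u_{ji}+e_{ji}u_{ij}$. If $e_{ij}>0$, then (2.3) gives $w_{ij}u_{ji}=d_i-e_{ij}$. Thus $w_{ij}e_{ij}u_{ji}\le d_i^2/4$ in every case.

Each vertex lies on at most four edges, so (3.1) is nonnegative. By (2.2), $t^Tf^+\le F(f)$, and equality requires $\widehat A^{-1}f=\tau\ge0$. In the same way $t'^Tf^-\le F(f)$, and equality requires $\widehat A^{-1}f\le0$. The two equalities cannot both hold, so (2.4) yields

$$f^TGf\le t^Tf^++t'^Tf^-<2F(f).\qquad\square$$

For degree three, the condition on $G$ holds automatically.

**Theorem 2.** *Let $A$ be s.p.d., and take any Gauss–Seidel multisplitting based on a majorant of degree at most $3$. Then $G$ is s.p.d. and (1.2) converges.*

**Proof.** Given $f\ne0$, we construct a vector $h\ge|f|$ with

$$f^TGf\ge h^T\widehat Ah. \tag{3.2}$$

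This shows that $G$ is s.p.d., and Theorem 1 then gives convergence.

Call a vertex $i$ positive if $f_i\ge0$, and negative otherwise. Set

$$(T_i,S_i,p_{ij},r_{ij})=\begin{cases}(t_i,t_i',u_{ij},u'_{ij})&\text{if $i$ is positive},\\ (t'_i,t_i,u'_{ij},u_{ij})&\text{if $i$ is negative}.\end{cases}$$

Then $T_i\ge|f_i|$, and (2.4) gives $f^TGf\ge-\sum_i|f_i|S_i$. Define

$$\delta_i=\begin{cases}S_i&\text{if }S_i>0,\\ |f_i|-T_i&\text{if }S_i\le0,\end{cases}\qquad \alpha_i=T_i+\delta_i,\qquad h_i=T_i+\tfrac12\delta_i .$$

Note that $h_i\ge|f_i|$, and that $\delta_i>0$ exactly when $S_i>0$. In both cases, expansion gives

$$-|f_i|S_i=h_i^2+\tfrac34\delta_i^2-T_i(T_i-|f_i|)-\alpha_i(S_i+|f_i|).$$

By (2.3), the factors $T_i-|f_i|$ and $S_i+|f_i|$ are sums over the neighbours of $i$. Therefore

$$f^TGf\ge\sum_i\left(h_i^2+\tfrac34\delta_i^2\right)-\sum_{\{i,j\}}w_{ij}\Gamma_{ij}. \tag{3.3}$$

On a fixed edge we abbreviate $w=w_{ij}$, $p_i=p_{ij}$, $p_j=p_{ji}$, and similarly for $r$. In this notation

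$$\Gamma_{ij}=\begin{cases}T_ir_j+\alpha_ip_j+T_jr_i+\alpha_jp_i&\text{if $i,j$ have opposite signs},\\ T_ip_j+\alpha_ir_j+T_jp_i+\alpha_jr_i&\text{if $i,j$ have the same sign}.\end{cases}$$

We claim that

$$w\Gamma_{ij}\le2wh_ih_j+\tfrac14(\delta_i^2+\delta_j^2). \tag{3.4}$$

Since each vertex lies on at most three edges, (3.3) and (3.4) imply (3.2).

Introduce the positive definite form $Q(\xi,\eta)=\xi^2+2w\xi\eta+\eta^2$, and put $Z=Q(\delta_i,\delta_j)/4\ge0$. Then (3.4) is equivalent to

$$X:=w(\Gamma_{ij}-T_i\alpha_j-T_j\alpha_i)\le Z .$$

In the equation (2.3) for $p_i$ the truncation is inactive, because its argument is at least $|f_i|$. The same holds for $p_j$.

*Case 1: opposite signs.* Here $p_i=T_i-wr_j$ and $r_j=(S_j-wp_i)^+$, and likewise with $i,j$ exchanged. Thus

$$X=wr_j(T_i-w\alpha_j)+wr_i(T_j-w\alpha_i).$$

If $r_j>0$, then $\alpha_j\ge\delta_j=r_j+wp_i>0$, and so

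$$wr_j(T_i-w\alpha_j)\le r_j(wp_i+w^2r_j-w^2\delta_j)=(1-w^2)r_j(\delta_j-r_j)\le\tfrac14(1-w^2)\delta_j^2 .$$

If both $r_i$ and $r_j$ are positive, then $\delta_i\delta_j>0$ and $X\le(\delta_i^2+\delta_j^2)/4\le Z$. If only one is positive, say $r_j$, we use $4Z=(\delta_i+w\delta_j)^2+(1-w^2)\delta_j^2$. If neither is positive, then $X=0$.

*Case 2: equal signs.* Here $T_i=p_i+wp_j$ and $r_i=(S_i-wr_j)^+$, and likewise with $i,j$ exchanged. Since $T_ip_i+T_jp_j=Q(p_i,p_j)$, we have

$$X=w\big[T_i(r_j-\delta_j)+T_j(r_i-\delta_i)+\delta_ir_j+\delta_jr_i\big]-w^2Q(p_i,p_j).$$

Up to symmetry there are three possibilities.

(a) If $\delta_i,\delta_j\le0$, then $r_i=r_j=0$ and

$$Z-X=Q\left(\tfrac12\delta_i+wp_j,\ \tfrac12\delta_j+wp_i\right)\ge0 .$$

(b) If $\delta_i\le0<\delta_j$, then $r_i=0$ and $r_j=\delta_j$. As $Q(p_i,p_j)=T_j^2+(1-w^2)p_i^2$, we obtain

$$Z-X\ge\left(\tfrac12\delta_i+wT_j\right)^2+\tfrac14\delta_j^2-\tfrac12w\delta_i\delta_j\ge0 .$$

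(c) If $\delta_i,\delta_j>0$, then $r_i\le\delta_i$ and $r_j\le\delta_j$, so $X\le w(\delta_ir_j+\delta_jr_i)$. If $r_ir_j=0$, it follows that

$$Z-X\ge Z-w\delta_i\delta_j=\tfrac14Q(\delta_i,-\delta_j)\ge0 .$$

Otherwise $\delta_i=r_i+wr_j$ and $\delta_j=r_j+wr_i$, whence

$$Z-X\ge Z-w(\delta_ir_j+\delta_jr_i)=\tfrac14Q(r_i-wr_j,\ r_j-wr_i)\ge0 .$$

This proves (3.4) and the theorem. □

With the reduction (2.1), the positive entries of $A$ do not count towards the degree.

**Corollary 1.** *Let $A$ be s.p.d., possibly dense, with at most three negative entries in each row. Then (1.2) converges for every Gauss–Seidel multisplitting based on (2.1), for any $v>0$.*

We now show that neither degree bound can be raised. All our examples have $A=\widehat A$, $K=n$, and $E_i$ equal to the projection onto the $i$th coordinate.

For each vertex $i$ we choose a subtree $\mathcal T_i$ of the graph, rooted at $i$. The matrix $L_i$ has the entry $c_{jl}=-a_{jl}$ in position $(j,l)$ if $l$ is a child of $j$ in $\mathcal T_i$, and zeros elsewhere. Thus processor $i$ sweeps from the leaves of $\mathcal T_i$ to its root.

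Let $\pi_{il}$ be the product of the ratios $c_{jj'}/a_{jj}$ over the steps $j\to j'$ of the path from $i$ to $l$ in $\mathcal T_i$, with $\pi_{ii}=1$. For $f=\widehat D\varphi$, the Neumann series gives

$$f^TGf=\sum_i\gamma_i,\qquad \gamma_i=a_{ii}\varphi_i\sum_{l\in\mathcal T_i}\pi_{il}\varphi_l. \tag{3.5}$$

We compute with a singular weighted graph Laplacian $A_0$, for which $G$ is still defined. We then perturb $A_0$ and keep the $L_i$ fixed. Strict inequalities persist by continuity.

**Theorem 3.**

(i) *There are a five-point Stieltjes matrix on a $6\times3$ grid and a Gauss–Seidel multisplitting of it for which $G$ is indefinite. Hence $\rho(I-\omega GA)>1$ for every real $\omega\ne0$.*

(ii) *There are a Stieltjes matrix of order $11$ and degree $5$ and a Gauss–Seidel multisplitting of it, with $L_k^3=0$ for all $k$, for which $G$ is s.p.d. and $\rho(H)>1$.*

**Proof.** (i) Join two vertices $y,z$ by an edge of weight $15$. Join $y$ to $y_1,y_2,y_3$ and $z$ to $z_1,z_2,z_3$ by edges of weight $1$. Attach a leaf $y_\nu'$ to each $y_\nu$ and a leaf $z_\nu'$ to each $z_\nu$ by edges of weight $85$.

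The Laplacian $A_0$ of this tree has diagonal entries $18$ at $y,z$, $86$ at $y_\nu,z_\nu$, and $85$ at the leaves. Let $\varphi=1$ at $y,y_\nu,z_\nu$, and $\varphi=-1$ at $z$ and at the leaves. Put $\theta=85/86$ and choose the following subtrees.

| Root $i$ | Other vertices of $\mathcal T_i$ | $\gamma_i$ |
|---|---|---|
| $y$ | $z$ | $18-15=3$ |
| $y_\nu$ | $y_\nu'$ | $86-85=1$ |
| $z_\nu$ | $z_\nu',\,z$ | $86-85-1=0$ |
| $z$ | $z_1,z_2,z_3,y,y_1,y_2,y_3$ | $18-3-15\left(1+\frac3{18}\right)=-\frac52$ |
| $y_\nu'$ | $y,y_1,y_2,y_3$ | $-\theta\left(1+\frac2{18}\right)=-\frac{10}9\theta$ |
| $z_\nu'$ | all vertices of $\mathcal T_z$ | $-\theta\left(-1+\frac2{18}+\frac{15}{18}\cdot\frac{21}{18}\right)=-\frac1{12}\theta$ |

By (3.5),

$$f^TGf=\frac72-\frac{43}{12}\theta=-\frac1{24}<0 .$$

Now place $y$ at $(0,0)$, the $y_\nu$ at $(-1,0),(0,\pm1)$, and their leaves at $(-2,0),(-1,\pm1)$. Place the other half of the tree by the reflection $(\xi,\eta)\mapsto(1-\xi,\eta)$. This embeds the tree in a $6\times3$ grid. At the four unused corners, extend $A_0$ by the identity and put $\varphi_i=0$, $\mathcal T_i=\{i\}$.

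Let $A=A_0+\varepsilon A_5$, where $A_5$ is the usual five-point Dirichlet matrix of the grid. Then $A$ is a five-point Stieltjes matrix, and $f^TGf<0$ for small $\varepsilon>0$. The diagonal of $G$ is positive, so $G$ is indefinite and Lemma 1 applies.

(ii) Join $y$ to $y_1,\dots,y_5$ by edges of weight $1$, and attach a leaf to each $y_\nu$ by an edge of weight $9$. Let each $\mathcal T_{y_\nu}$ be the star on $y,y_1,\dots,y_5$, and let the other subtrees be single vertices. Then $L_i^3=0$.

The matrix $\widehat D^{1/2}G\widehat D^{1/2}$ has unit diagonal. Its other nonzero entries are $1/(2\sqrt{50})$ between $y$ and $y_\nu$, and $1/50$ between distinct $y_\nu$. It is strictly diagonally dominant, so $G$ is s.p.d.

Let $g$ take the values $0,1,-1$ at $y$, at the $y_\nu$ and at the leaves, respectively. Then $f=A_0g$ takes the values $-5,19,-18$, and $\varphi$ takes the values $-1,\,1.9,\,-2$. We have $g^TA_0g=185$, whereas (3.5) gives

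$$g^TA_0GA_0g=5+180+95\left(1.9+\tfrac1{10}\left(-1+\tfrac45\cdot1.9\right)\right)=370.44>2\cdot185 .$$

For $A=A_0+\varepsilon I$ with small $\varepsilon>0$, the matrix $G$ is therefore s.p.d. and $GA$ has an eigenvalue greater than $2$. □

The example in (i) relies on unequal edge weights. We make no claim about the five-point matrix with constant coefficients.

We next determine how fast the divergence can be. The upper bounds do not depend on the condition number of $A$. Estimate (3.6) below is akin to the maximal inequalities for reversible Markov chains used in [11]; we prove it directly.

**Theorem 4.** *Let $A$ be s.p.d., and take a Gauss–Seidel multisplitting with $K$ splittings, based on a majorant of degree at most $\Delta$, where $\Delta\ge1$. Then*

(i) $\rho(GA)\le(1+1/\Delta)\sqrt{\Delta+1}$;

(ii) $\rho(GA)\le2\sqrt{q+1}+8$ *for every integer $q\ge16$ with $q^{q/2}\ge\min\{K,n\}$.*

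**Proof.** (i) Put $\tau=t^+$. By (2.3),

$$\|\tau\|^2=f^T\tau+\sum_{\{i,j\}}w_{ij}(\tau_iu_{ji}+\tau_ju_{ij}).$$

On an edge of weight $w$ we have

$$(1+w)(\tau_iu_{ji}+\tau_ju_{ij})\le2\tau_i\tau_j .$$

This is clear if $u_{ij}u_{ji}=0$. Otherwise $\tau_i=u_{ij}+wu_{ji}$ and $\tau_j=u_{ji}+wu_{ij}$, and the right side exceeds the left by $w(1-w)(u_{ij}-u_{ji})^2$.

The inequality $(\Delta w-1)^2\ge0$ gives $w/(1+w)\le(\Delta^2w+1)/(\Delta+1)^2$. Also $\sum_{\{i,j\}}2\tau_i\tau_j\le\Delta\|\tau\|^2$. Hence

$$\|\tau\|^2\le f^T\tau+\frac{\Delta^2\tau^TJ\tau+\Delta\|\tau\|^2}{(\Delta+1)^2}.$$

Substituting $J=I-\widehat A$ and applying (2.2) to a multiple of $\tau$, we find

$$\frac{\|\tau\|^2}{\Delta+1}\le f^T\tau-\frac{\Delta^2}{(\Delta+1)^2}\tau^T\widehat A\tau\le\frac{(\Delta+1)^2}{4\Delta^2}F(f).$$

The same bound holds for $(t')^+$. By (2.4) and (2.2),

$$|f^TGf|\le\|f\|\left(\|t^+\|^2+\|(t')^+\|^2\right)^{1/2}\le\frac{(\Delta+1)^{3/2}}{\Delta}F(f),$$

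and Lemma 1 gives (i).

(ii) The quantity $\rho(GA)=\|A^{1/2}GA^{1/2}\|$ is convex in the weights. It is maximized by weights with entries $0$ and $1$, and then at most $n$ of the $E_k$ are nonzero. So we may assume that $K\le q^{q/2}$.

Put $W_p=\sum_kE_kL_k^p$, so that $f^TGf=\sum_{p\ge0}f^TW_pf$. We treat the terms $p\le q$ and $p>q$ separately.

Define $y^0=0$ and $y^{m+1}=(f+Jy^m)^+$. These vectors are nondecreasing in $m$, and induction gives $\sum_{p<m}L_k^pf\le y^m$ for every $k$. Write $y=y^m$ and $\bar y=y^{m+1}$. Since $(\bar y-y)^TJ(\bar y-y)\ge0$,

$$2\|\bar y\|^2=2f^T\bar y+2\bar y^TJy\le2f^T\bar y+\bar y^TJ\bar y+\|y\|^2 .$$

By (2.2), $\|\bar y\|^2\le F(f)+\|y\|^2$. Consequently

$$\|y^m\|^2\le mF(f). \tag{3.6}$$

Applying this to $f$ and $-f$, as in part (i), we get

$$\Big|\sum_{p\le q}f^TW_pf\Big|\le2\sqrt{q+1}\,F(f). \tag{3.7}$$

For the remaining terms, put $\eta=q^{-1/2}\le\frac14$ and $v=\widehat A^{-1}(1,\dots,1)^T$. Then $v>0$ and $Jv\le v$. Fix $k$, write $L_k=(\ell_{ij})$, and set

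$$\sigma_i=(L_kv)_i/v_i,\qquad\sigma_i'=(L_k^Tv)_i/v_i .$$

Since $L_k+L_k^T\le J$, we have $\sigma_i+\sigma_i'\le1$.

For $m\ge q$, the entries of $L_k^{m+1}$ are sums over paths with $m$ interior vertices. Taking products over those vertices, the arithmetic–geometric mean inequality gives

$$\Big(\prod\sigma_i\Big)^{1/m}+\Big(\prod\sigma_i'\Big)^{1/m}\le1 .$$

Write $L_k^{m+1}=P_k+P_k'$, where $P_k$ collects the paths with $\prod\sigma_i\le(1-\eta)^m$. All other paths have $\prod\sigma_i'\le\eta^m$.

When $\sigma_i>0$, the numbers $\ell_{ij}v_j/(\sigma_iv_i)$ sum to $1$ over $j$, and we regard them as transition probabilities. A path starting at $i$ contributes to $(P_kv)_i/v_i$ at most $(1-\eta)^m$ times its probability. Hence $P_kv\le(1-\eta)^mv$. The same argument for reversed paths gives $P_k'^Tv\le\eta^mv$.

The matrices $P=\sum E_kP_k$ and $P'=\sum E_kP_k'$ are nonnegative and bounded by $J^{m+1}$. Thus

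$$Pv\le(1-\eta)^mv,\qquad P^Tv\le v,\qquad P'v\le v,\qquad P'^Tv\le K\eta^mv .$$

It follows that $\|P\|^2=\rho(P^TP)\le(1-\eta)^m$ and $\|P'\|^2\le K\eta^m$; this is Schur's test. Since $W_{m+1}=P+P'$ and $K\eta^q\le1$,

$$\sum_{p>q}\|W_p\|\le\frac{(1-\eta)^{q/2}}{1-\sqrt{1-\eta}}+\frac1{1-\sqrt\eta}\le2\sqrt q\,e^{-\sqrt q/2}+2\le4 .$$

These terms contribute at most $4\|f\|^2\le8F(f)$ to $|f^TGf|$. Together with (3.7) and Lemma 1, this proves (ii). □

One family attains the order of both bounds. We use the following consequence of a theorem of Erdős and Sachs [12]: for all integers $d,g\ge3$ there is a $d$-regular graph of girth at least $g$ with at most $4d^g$ vertices.

**Theorem 5.** *For each integer $\Delta\ge4$ there are a Stieltjes matrix of degree $\Delta$ and a Gauss–Seidel multisplitting of it, with $K=n\le\Delta^{3\Delta}$, such that*

$$\lambda_{\max}(GA)>\frac{\sqrt\Delta}5,\qquad\lambda_{\min}(GA)<2-\frac{\sqrt\Delta}5 .$$

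**Proof.** Take a $(\Delta-1)$-regular graph of girth at least $2\Delta+1$ as above. Pass to its bipartite double cover, which does not decrease the girth. Take two copies of the cover and join corresponding vertices. The resulting graph is bipartite and $\Delta$-regular, with $n\le16\Delta^{2\Delta+1}\le\Delta^{3\Delta}$ vertices.

Give every edge the weight $1/\Delta$, so that the Laplacian $A_0$ has unit diagonal. Let $s=\pm1$ indicate the two colour classes, and let $\psi=\pm1$ indicate the two copies. Then

$$s^T\psi=0,\qquad A_0s=2s,\qquad A_0\psi=\frac2\Delta\psi .$$

If $s_i\psi_i=1$, let $\mathcal T_i$ be the union of all paths of length at most $\Delta$ that start at $i$ and stay in its copy. This is a tree by the girth condition. If $s_i\psi_i=-1$, let $\mathcal T_i=\{i\}$.

Put $E=\operatorname{diag}\big((1+s_i\psi_i)/2\big)$. Let $B_{ij}=\Delta^{-p}$ if $i,j$ lie in the same copy and have distance $p$ there, with $1\le p\le\Delta$. Let $B_{ij}=0$ otherwise. Then

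$$G=I+\tfrac12(EB+BE),\qquad Es=E\psi=\tfrac12(s+\psi).$$

Counting the vertices at distance $p$ gives $Bs=\nu_-s$ and $B\psi=\nu_+\psi$, where

$$\nu_\pm=\sum_{p=1}^\Delta(\pm1)^p\frac{(\Delta-1)(\Delta-2)^{p-1}}{\Delta^p}.$$

The alternating sum satisfies $-1<\nu_-<0$. The other sum equals $\frac12(\Delta-1)\big(1-(1-2/\Delta)^\Delta\big)$, so $\frac25(\Delta-1)\le\nu_+\le\frac12(\Delta-1)$.

The span of $s$ and $\psi$ is invariant under $A_0$ and $G$. In the orthonormal basis $s/\sqrt n$, $\psi/\sqrt n$, the restriction of $A_0^{1/2}GA_0^{1/2}$ is

$$\begin{pmatrix}2+\nu_-&\beta\\ \beta&(2+\nu_+)/\Delta\end{pmatrix},\qquad\beta=\frac{\nu_++\nu_-}{2\sqrt\Delta}>\frac{\sqrt\Delta}5-\frac12 .$$

The mean of the two diagonal entries lies between $\frac12$ and $\frac32$. The Rayleigh quotients at $(1,1)^T$ and $(1,-1)^T$ give the two inequalities for $A_0$. They persist for $A=A_0+\varepsilon I$ with small $\varepsilon>0$. □

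Let $\rho^*(\Delta,K)$ be the supremum of $\rho(H)$ over all s.p.d. matrices, all majorants of degree at most $\Delta$, and all Gauss–Seidel multisplittings with at most $K$ splittings.

**Corollary 2.** *There are absolute constants $c_1,c_2>0$ such that, for all integers $\Delta\ge1$ and $K\ge16$,*

$$c_1\sqrt{\min\Big\{\Delta,\frac{\log K}{\log\log K}\Big\}}\le\rho^*(\Delta,K)\le c_2\sqrt{\min\Big\{\Delta,\frac{\log K}{\log\log K}\Big\}} .$$

*The same estimates hold if $K$ bounds the order of $A$ and the number of splittings is unrestricted.*

**Proof.** Put $\Lambda=\log K/\log\log K$. The upper bound follows from $\rho(H)\le1+\rho(GA)$ and Theorem 4 with $q=\max\{16,\lceil4\Lambda\rceil\}$.

For the lower bound, let $\Delta'=\min\{\Delta,\lfloor\Lambda/3\rfloor\}$. If $\Delta'\ge4$, then $(\Delta')^{3\Delta'}\le K$, and Theorem 5 gives $\rho^*\ge\sqrt{\Delta'}/5-1$. Bounded values of $\Delta'$ are covered by $\rho^*\ge1$, which follows from the Jacobi method for nearly singular Stieltjes matrices of order $2$.

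The last assertion holds because Theorem 4(ii) involves $\min\{K,n\}$ and Theorem 5 has $K=n$. □

## References

[1] D.P. O'Leary, R.E. White, Multi-splittings of matrices and parallel solution of linear systems, SIAM J. Algebraic Discrete Methods 6 (1985) 630–640.

[2] R.E. White, Multisplitting with different weighting schemes, SIAM J. Matrix Anal. Appl. 10 (1989) 481–493.

[3] R.E. White, Multisplitting of a symmetric positive definite matrix, SIAM J. Matrix Anal. Appl. 11 (1990) 69–82.

[4] Z.-H. Cao, Z.-Y. Liu, Symmetric multisplitting of a symmetric positive definite matrix, Linear Algebra Appl. 285 (1998) 309–319.

[5] O. Axelsson, L. Kolotilina, Diagonally compensated reduction and related preconditioning methods, Numer. Linear Algebra Appl. 1 (1994) 155–177.

[6] A. Frommer, G. Mayer, On the theory and practice of multisplitting methods in parallel computation, Computing 49 (1992) 63–74.

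[7] M. Holst, S. Vandewalle, Schwarz methods: to symmetrize or not to symmetrize, SIAM J. Numer. Anal. 34 (1997) 699–722.

[8] O.A. Krzysik, B.S. Southworth, H. Al Daas, Two-level convergence of algebraic multigrid with overlapping smoothers and spectral coarse grids, arXiv:2606.18404 (2026).

[9] D.M. Malioutov, J.K. Johnson, A.S. Willsky, Walk-sums and belief propagation in Gaussian graphical models, J. Mach. Learn. Res. 7 (2006) 2031–2064.

[10] Y. Watanabe, K. Fukumizu, Graph zeta function in the Bethe free energy and loopy belief propagation, in: Advances in Neural Information Processing Systems 22, 2009.

[11] A. Naor, Y. Peres, O. Schramm, S. Sheffield, Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces, Duke Math. J. 134 (2006) 165–197.

[12] P. Erdős, H. Sachs, Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe 12 (1963) 251–257.
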